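# Sharp Convergence Rates of Piecewise Linear Holds for the Infinite Horizon Continuous Time Constrained Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pannocchia, Rawlings, Mayne and Marquardt showed that two piecewise linear holds approximate the *unconstrained* linear quadratic cost to fourth order. We extend their result to polyhedral input constraints, using grids adapted to the initial state. We keep their stabilizability and detectability assumptions and assume nothing about the switching structure. For a prescribed, sufficiently long horizon, we find the exact error constant of the best grid with $N$ intervals.

Two further results require a fixed horizon and an input set with the origin in its interior. First, consider a compact semialgebraic set of initial states of finite cost, with an interior point at which the constraints matter. If $M$ grids are stored offline, the best worst-case cost error has exact order $N^{-4}+N^{-3}M^{-3/\kappa}$, where $\kappa$ is the dimension of the set of corner times of the optimal inputs. One stored grid therefore gives order three, and no fixed linear input parameterization does better. Second, two quadratic programs solved online restore order four, with a constant arbitrarily close to the optimal one.

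*Keywords:* Constrained Linear Quadratic Regulation, Continuous Time Systems, Order of Convergence, Optimal Grids

## 1. MOTIVATIONS FOR A CONSTRAINED CONVERGENCE ANALYSIS

A continuous time predictive controller has to describe its input by finitely many numbers. Piecewise linear holds suit this task. The input constraints need to be imposed only at the grid points, the cost can be integrated exactly, and what remains is a quadratic program (QP). Pannocchia et al. (2009) built a method for the constrained linear quadratic regulator (CLQR) on these facts, with all grids and QPs prepared offline.

Their choice of holds rests on fourth order convergence in the absence of constraints. Constraints, however, create corners in the optimal input, and the corners move with the initial state. This paper determines what accuracy the holds can then deliver, how many grids must be stored to obtain it, and how to obtain it online instead.

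## 2. PROBLEM DEFINITION

The plant and the cost are

$$\dot x=Ax+Bu,\qquad V(x_0,u)=\int_0^\infty \ell(x,u)\,dt,\qquad \ell(x,u)=\tfrac12(x'Qx+u'Ru),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $x(0)=x_0$. An input is feasible if it takes values in

$$U=\{u: D_1u\le d_1,\ D_2u\le0\},\qquad d_1>0.$$

Either block may be absent. The infimum of $V$ over feasible inputs is $V^*(x_0)$. As in Pannocchia et al. (2009), the following holds throughout.

*Assumption 1.* $R$ is positive definite, $Q$ is positive semidefinite, $(A,Q)$ is detectable, and $(A,BH)$ is stabilizable, where the columns of $H$ form a basis of $\ker D_2$.

Replacing $u$ by $R^{1/2}u$, we take $R=I$, so that $|u|$ means $(u'Ru)^{1/2}$ in the original variables. We also take $H'H=I$. Let $\bar P$ be the stabilizing Riccati solution for $(A,BH)$ with weights $(Q,I)$, and put

$$\bar K=-HH'B'\bar P,\qquad \bar A=A+B\bar K,\qquad \mathcal X=\{x: D_1\bar Ke^{\bar At}x\le d_1\ \text{for all } t\ge0\}.$$

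The set $\mathcal X$ is a closed convex neighborhood of the origin.

We fix a compact set $X$ on which $V^*$ is finite. Positive constants $c,C,\gamma$ may depend on the problem data, on $X$ and on fixed design parameters, but not on $x_0\in X$. The $L^2$ norm is written $\|\cdot\|$.

Pannocchia et al. (2009, Theorems 9 and 10; see also 2010) obtain order four without constraints. With constraints, their Theorem 12 says that refinement does not increase the cost. Pannocchia et al. (2015) prove convergence of an adaptive bisection scheme. Rösch (2006) proves order $3/2$ for the error in a bounded piecewise linear input, the counterpart of order three in cost, assuming a piecewise $C^2$ solution. For elliptic problems the lost order can be regained by local refinement (Schneider and Wachsmuth, 2015) or by projecting a costate (Meyer and Rösch, 2004; Hinze, 2005). Under structural assumptions, polynomials of growing degree on meshes fitted to the solution converge exponentially (Wachsmuth and Wurst, 2016; Trélat and Mortari, 2026). Asymptotically optimal grids for the zero-order hold are studied by Bini and Buttazzo (2014) and, for bilinear systems, in arXiv:2612.16753.

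Our results are matching upper and lower bounds for the constrained problem. The constant in Theorem 7 is the classical one for free-knot approximation of a given function (Burchard and Hale, 1975; Barrow and Smith, 1978). The theorem shows that exact feasibility, unstable dynamics and the infinite horizon do not increase it. Theorem 10 gives the exact trade-off between storage and accuracy, for which we know no precedent in this problem. Theorem 11 approaches the optimal constant without knowledge of the solution. The last two theorems assume that $D_2$ is absent.

## 3. INPUT PARAMETERIZATION, EXACT COST ERROR AND CONVERGENCE ANALYSIS

### 3.1 The two holds

A grid $\mathcal G$ is a sequence $0=t_0<t_1<\cdots$ that either ends at a point $t_f$ or tends to $t_f=\infty$. We write $I_k=[t_k,t_{k+1}]$, $\Delta_k=t_{k+1}-t_k$ and $h=\sup_k\Delta_k$.

The piecewise linear hold (PWLH) allows any input that is affine on each interval. The forward first-order hold (FFOH) also requires continuity on $[0,t_f)$. In both cases $u=\bar Kx$ after $t_f$. For a given hold, the cost error is

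$$E_{\mathcal G}(x_0)=\inf\{V(x_0,u): u\text{ is feasible and of this form}\}-V^*(x_0).$$

Every FFOH input is a PWLH input. We prove upper bounds for FFOH and lower bounds for PWLH, so **every result applies to both holds**.

The operator $\mathcal I$ denotes piecewise linear interpolation on $[0,t_f)$ and the identity afterwards. For $y\in H^1$ it satisfies $\|y-\mathcal Iy\|\le h\|\dot y\|$.

### 3.2 The optimal input

Let $\pi$ be the Euclidean projection onto $U$. Optimality conditions of the following kind are known (Goebel and Subbotin, 2007). We give a proof because the origin may lie on the boundary of $U$.

*Lemma 2.* (Costate and exact cost error). Each $x_0\in X$ has a unique optimal pair $(x^*,u^*)$. There is a function $p(t)\in\partial V^*(x^*(t))$ such that $z=(x^*,p)$ and $w=-B'p$ satisfy

$$u^*=\pi(w),\qquad \dot z=F(z):=\begin{bmatrix}Ax^*+B\pi(-B'p)\\-Qx^*-A'p\end{bmatrix},\qquad |z(t)|\le Ce^{-\gamma t}.\tag{1}$$

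Put $\lambda=w-u^*$. If $u=u^*+r$ is feasible, has finite cost and produces the state $x^*+e$ from $x_0$, then

$$V(x_0,u)-V^*(x_0)=\int_0^\infty[\ell(e,r)-\lambda'r]\,dt,\qquad -\lambda'r\ge0.\tag{2}$$

*Proof.* Choose $L_o$ with $A-L_oQ$ Hurwitz and write $\dot x=(A-L_oQ)x+L_oQx+Bu$. Every trajectory of finite cost then lies in $H^1$, tends to zero, and satisfies

$$\|x\|^2+\|x\|_\infty^2\le C\big(|x(0)|^2+V(x(0),u)\big).\tag{3}$$

Existence and uniqueness follow from coercivity and strict convexity.

A trajectory of finite cost enters the interior of $\mathcal X$, and so do trajectories from nearby states under the same input. Hence the convex function $V^*$ has an open domain, and both $V^*$ and its subgradients are bounded on $X$.

On a ball contained in $\mathcal X$ and centered at the origin, we have $V^*(\xi)\le C|\xi|^2$. By (3), optimal trajectories from $X$ reach this ball in bounded time. Again by (3), an optimal trajectory from a point $\xi$ of the ball has norm at most $C|\xi|$ forever, and reaches norm $|\xi|/2$ within a fixed time. Iterating gives $|x^*(t)|\le Ce^{-\gamma t}$.

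Take $p(0)\in\partial V^*(x_0)$ and solve $\dot p=-Qx^*-A'p$. For any solution $(x^*+e,u^*+r)$ of the plant equation,

$$\int_0^t[\ell(x^*+e,u^*+r)-\ell(x^*,u^*)]=\int_0^t[\ell(e,r)-\lambda'r]-[p'e]_0^t.\tag{4}$$

If $u^*+r$ is feasible, dynamic programming and the subgradient inequality at $x_0$ turn this into

$$V^*(x^*(t)+e(t))-V^*(x^*(t))-p(t)'e(t)+\int_0^t[\ell(e,r)-\lambda'r]\ge0.$$

Scale $(e,r)$ by $s\downarrow0$, use convexity of $V^*$, and divide by $s$. This removes the term $\ell(e,r)$. Since $e(t)$ and $r$ can be chosen independently, we get $p(t)\in\partial V^*(x^*(t))$, and $\lambda$ is normal to $U$ at $u^*$ almost everywhere. The latter means that $u^*=\pi(w)$.

Near the origin $0\le V^*\le C|\cdot|^2$, so $|p|\le C|x^*|$ after a bounded time. This completes (1). Finally, take $e(0)=0$ and $t\to\infty$ in (4) to obtain (2). ∎

The map $\pi$ is continuous and piecewise affine. Fix finitely many distinct hyperplanes $\{g_i=0\}$, with $g_i$ affine, such that $\pi$ is affine on each of the closed *chambers* into which they divide $\mathbb R^m$. Put $f_i(t)=g_i(w(t))$.

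A time $t>0$ is a *switching time* if the sign vector $(\operatorname{sgn}f_i)_i$ is not constant near $t$. The open intervals that remain are *arcs*. A switching time at which $\dot u^*$ jumps is a *corner*. With $G=B'[Q\ \ A']$, we have

$$\dot w=Gz,\qquad \ddot w=GF(z).\tag{5}$$

We use the following theorem of Shen (2014). *Let a vector field be continuous, and affine on each cell of a finite polyhedral subdivision. Then its solutions on $[0,1]$ from a bounded set of initial values consist of a uniformly bounded number of pieces, each solving one of the affine equations.*

Each affine piece of $\pi$ gives an affine equation in (1). Fix a monic polynomial $\Lambda(s)$, divisible by $s^2$, such that $\Lambda(d/dt)$ annihilates all solutions of these finitely many equations.

*Lemma 3.* (Arcs). On every unit time interval, the number of switching times and the number of monotone pieces of each $f_i$ are at most $C$. On each arc the set of active constraints is constant, and

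$$\Lambda(d/dt)u^*=0,\qquad \dot\lambda'\dot u^*=0,\qquad |\dot u^*|+|\ddot u^*|+|\dddot u^*|\le Ce^{-\gamma t}.$$

*Proof.* Apply Shen's theorem to (1). On each resulting piece, $f_i$ and $\dot f_i$ solve $\Lambda(d/dt)f=0$. A nonzero solution of this fixed equation has boundedly many zeros on a unit interval, which proves the first claim.

On an arc, $w$ stays in the relatively open convex set defined by its sign vector, and $\pi$ is affine there. Each constraint slack of $\pi(w)$ is affine and nonnegative on that set, so it vanishes everywhere or nowhere. Thus the active set is constant. The derivatives of $u^*$ are orthogonal to the span of the active constraint normals, and that span contains $\lambda$ and $\dot\lambda$. The remaining claims follow from the affine equation for $z$ and from $|F(z)|\le C|z|$. ∎

### 3.3 Cost of an approximating input

Choose $\alpha>0$ so that $|u|\le2\alpha$ implies $D_1u<d_1$, and $|x|\le2\alpha$ implies $x\in\mathcal X$. Choose $T_0$ so that $|u^*(t)|\le\alpha$ and $|x^*(t)|\le\alpha$ for all $t\ge T_0$ and $x_0\in X$. Put $T_X=T_0+2$.

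If $D_2$ is absent, then $V^*(x)=\frac12x'\bar Px$ on $\mathcal X$, and therefore

$$p=\bar Px^*,\qquad u^*=\bar Kx^*\qquad\text{for }t\ge T_0.\tag{6}$$

Suppose that $T_X\le t_f<\infty$ and that $E_{\mathcal G}(x_0)$ is small. By (2), and by (3) applied to $e$, the best hold input brings the state into the interior of $\mathcal X$ at time $t_f$. By convexity, it is then the solution of the QP of Pannocchia et al. (2009), which has terminal weight $\bar P$ and no terminal constraint.

An accurate approximation of $u^*$ need not have a small cost, because an unstable plant amplifies its error. The next lemma corrects this while keeping the input feasible.

*Lemma 4.* (Feasible correction). Let $t_f\ge T_X$. Let $v$ be an FFOH function with values in $U$ on $[0,t_f)$, extended by $\bar Kx^*$, and put $r=v-u^*$. Let $\bar r$ be the mean of $r$ on each interval, with $\bar r=r$ after $t_f$. If $h$, $\|r\|$ and $\|r\|_\infty$ are below a fixed positive threshold, then

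$$E_{\mathcal G}(x_0)\le\int_0^\infty\big(\tfrac12|r|^2-\lambda'r\big)dt+C\|r\|\big(\|\bar r\|+h\|r\|\big).\tag{7}$$

*Proof.* Let $\chi$ be $0$ up to $T_0+1$, be $1$ after $T_X$, and be linear in between. Put $A_\chi=A+\chi B\bar K$. Let $\mathcal Lf$ solve $\dot e=A_\chi e+f$ with $e(0)=0$. Since $A_\chi=\bar A$ after $T_X$, the operator $\mathcal L:L^2\to H^1$ is bounded. For small $h$, the equation

$$e=\mathcal LB\big(r+(\mathcal I-1)(\chi\bar Ke)\big)$$

is solvable by contraction in $H^1$, and $\|e\|_{H^1}\le C\|r\|$.

Put $u_c=\mathcal I(\chi\bar Ke)$. Then $\dot e=Ae+B(r+u_c)$, so the FFOH input $u=v+u_c$ produces the state $x^*+e$. After $t_f$ it equals $\bar K(x^*+e)$, as required.

On $[0,T_0]$ we have $u=v$. Afterwards $|u|\le\alpha+\|r\|_\infty+C\|r\|\le2\alpha$ and $D_2u=D_2v\le0$. Hence $u$ is feasible. Also $\lambda'u_c=0$, because $\lambda$ lies in the range of $D_2'$ after $T_0$.

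Write $r-\bar r=\dot q$, where $q$ vanishes at the grid points and after $t_f$. Then $\|q\|\le h\|r\|$ and $\mathcal LB\dot q=Bq+\mathcal LA_\chi Bq$. It follows that

$$\|e\|+\|u_c\|\le C(\|\bar r\|+h\|r\|).$$

Substituting the input error $r+u_c$ into (2) gives (7). ∎

Let $\omega_k$ be the sum of the oscillations of $\dot u^*$ and $\dot w$ over the interior of $I_k$. For $h\le1$, Lemma 3 and (5) give

$$\omega_k\le Ce^{-\gamma t_k}\ \text{ always},\qquad \omega_k\le C\Delta_ke^{-\gamma t_k}\ \text{ if no corner is interior to }I_k.\tag{8}$$

*Lemma 5.* (Interpolation error). The function $r=\mathcal Iu^*-u^*$ satisfies $|r|^2-\lambda'r\le2\Delta_k^2\omega_k^2$ on $I_k$. For small $h$ and large $t_f$,

$$E_{\mathcal G}(x_0)\le C\sum_k\Delta_k^3\omega_k^2+Ce^{-2\gamma t_f}.\tag{9}$$

If $D_2$ is absent, $t_f\ge T_X$ suffices and the last term can be omitted.

*Proof.* We have $|\dot r|\le\omega_k$, so $|r|\le\Delta_k\omega_k$. Let $s,t\in I_k$. Normality of $\lambda(s)$ and the identity $\dot\lambda'\dot u^*=0$ give

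$$\begin{aligned}\lambda(t)'(u^*(t)-u^*(s))&\le(\lambda(t)-\lambda(s))'(u^*(t)-u^*(s))\\&=-\tfrac12\int_s^t\!\!\int_s^t(\dot\lambda(a)-\dot\lambda(b))'(\dot u^*(a)-\dot u^*(b))\,da\,db\le\tfrac12\Delta_k^2\omega_k^2.\end{aligned}$$

The number $-\lambda(t)'r(t)$ is a convex combination of the left-hand sides for $s=t_k$ and $s=t_{k+1}$. This proves the first claim.

The interpolant takes values in $U$, so Lemma 4 applies. After $t_f$, the difference $\bar Kx^*-u^*$ and the function $\lambda$ are $O(e^{-\gamma t})$. The difference vanishes under (6). ∎

### 3.4 Constrained convergence analysis

Call a horizon $T$ *admissible* if $T=\infty$, or if $D_2$ is absent and $T_X\le T<\infty$. A *regular set* is a finite union of compact subintervals of arcs, contained in $(0,T)$.

By (2), the cost error is at least $\frac12\|u-u^*\|^2$. For $s$ uniform on $[0,1]$, the function $s(1-s)$ has mean $1/6$ and variance $1/180$, and is uncorrelated with $s$. Taylor's formula therefore gives, for an interval $I$ inside an arc with $|I|\le1$,

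$$\min_{v\text{ affine}}\ \frac12\int_I|v-u^*|^2=\frac{|I|^4}{1440}\int_I|\ddot u^*|^2+O(|I|^6).\tag{10}$$

*Lemma 6.* (Asymptotic cost of a grid). Fix $x_0\in X$ and an admissible $T$. Consider grids indexed by a sequence $\varepsilon\to0$, and let $\Delta(t)$ be the length of the interval containing $t$. Suppose that:

1. $h\to0$, $\Delta(t)\le C\varepsilon(1+t)^2$, and $\Delta(\cdot)/\varepsilon\to\varphi$ in measure on bounded subintervals of $[0,T)$;
2. $t_f=T$, or else $T=\infty$ and $t_f\ge c\varepsilon^{-1/4}$;
3. the sum of $\Delta_k^3\omega_k^2$ over the intervals with an interior corner is $o(\varepsilon^4)$.

Then

$$\varepsilon^{-4}E_{\mathcal G}(x_0)\to\frac1{1440}\int_0^T\varphi^4|\ddot u^*|^2dt.$$

*Proof.* Let $Y$ be a regular set. Eventually each interval that meets $Y$ lies in an arc. Summing (10) over these intervals, passing to the limit and enlarging $Y$ proves the lower bound.

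For the upper bound, fix $0<\eta<1$. Choose $Y$, and then a continuous scalar function $\zeta$ supported in $Y$, such that

$$\int_{[0,T)\setminus Y}(1+t)^8e^{-2\gamma t}dt\le\eta^2,\qquad\int_Y(\varphi^2-\zeta)^2|\ddot u^*|^2dt\le\eta^2.$$

In Lemma 4 take $v=\mathcal I(u^*-\varepsilon^2\zeta\ddot u^*/12)$ on $[0,t_f)$. The perturbation preserves the active constraints, and the inactive ones have a positive margin on $Y$. Thus $v$ takes values in $U$ for small $\varepsilon$.

On the intervals that meet $Y$ we have $\lambda'r=0$. With $s=(t-t_k)/\Delta_k$, we also have, uniformly on them,

$$r(t)=\tfrac12\ddot u^*(t)\big[\Delta_k^2s(1-s)-\varepsilon^2\zeta(t)/6\big]+o(\varepsilon^2).$$

Their contributions to $\varepsilon^{-4}\|r-\bar r\|^2$ and $\varepsilon^{-4}\|\bar r\|^2$ therefore tend to

$$\frac1{720}\int_Y\varphi^4|\ddot u^*|^2\qquad\text{and}\qquad\frac1{144}\int_Y(\varphi^2-\zeta)^2|\ddot u^*|^2.$$

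On the other intervals $v=\mathcal Iu^*$. By Lemma 5, (8) and the hypotheses, these intervals and the tail contribute at most $C\eta^2\varepsilon^4+o(\varepsilon^4)$ to $\int(|r|^2+|\lambda'r|)$.

Hence eventually $\|r\|\le C\varepsilon^2$ and $\|\bar r\|\le C\eta\varepsilon^2$, with $C$ independent of $\eta$. Also $\|r\|_\infty\to0$. By (7), the upper limit of $\varepsilon^{-4}E_{\mathcal G}$ exceeds the claimed value by at most $C\eta$. Let $\eta\to0$. ∎

Put $T_N=T$ if $T$ is finite, and $T_N=N^{1/4}$ otherwise. Let $E_N(x_0)$ be the infimum of $E_{\mathcal G}(x_0)$ over all grids of $[0,T_N]$ with at most $N$ intervals.

*Theorem 7.* (Fourth order convergence under constraints). Let Assumption 1 hold, let $X$ be a compact set on which $V^*$ is finite, and use either hold.

(a) If $T$ is admissible, then $\sup_XE_N\le CN^{-4}$ for large $N$, and for every $x_0\in X$,

$$\lim_{N\to\infty}N^4E_N(x_0)=\frac1{1440}\left(\int_0^T|\ddot u^*|^{2/5}dt\right)^5.\tag{11}$$

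Here $\ddot u^*$ is the ordinary derivative on the arcs.

(b) The infinite uniform grid with small step $\Delta$ satisfies $\sup_XE_{\mathcal G}\le C\Delta^3$. If the corners of $u^*$ are added to this grid, then

$$\lim_{\Delta\to0}\Delta^{-4}E_{\mathcal G}(x_0)=\frac1{1440}\int_0^\infty|\ddot u^*|^2dt.$$

*Proof.* For the lower bound in (11), take a regular set $Y$ on which $\ddot u^*\ne0$. Adding $O(\sqrt N)$ points to any competing grid divides $Y$ into $N'\le N+O(\sqrt N)$ intervals of length at most $N^{-1/2}$. By (10), each such interval $I$ contributes at least $(1-o(1))(\int_I|\ddot u^*|^{2/5})^5/1440$. Convexity of the fifth power gives

$$E_N(x_0)\ge\frac{1-o(1)}{1440\,(N')^4}\left(\int_Y|\ddot u^*|^{2/5}\right)^5.$$

Now enlarge $Y$.

For the upper bound, fix $\beta>0$ and put

$$\rho=|\ddot u^*|^{2/5}+\beta(1+t)^{-2},\qquad Z=\int_0^T\rho,\qquad\varepsilon=\frac Z{N-\sqrt N}.$$

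Take as grid points in $[0,T_N]$ the times at which $\int_0^t\rho$ is a multiple of $\varepsilon$, the corners, and $T_N$. Lemma 3 allows $O(N^{1/4})$ corners, so there are at most $N$ intervals for large $N$.

Each interval satisfies $\beta\Delta_k\le\varepsilon(1+t_k)(1+t_{k+1})$. Hence $h=O(N^{-1/2})$ and $\Delta(t)\le C\varepsilon(1+t)^2$. Lemma 6 applies with $\varphi=1/\rho$ and gives

$$\limsup N^4E_N(x_0)\le\frac{Z^4}{1440}\int_0^T\rho^{-4}|\ddot u^*|^2\le\frac{Z^5}{1440}.$$

Letting $\beta\to0$ proves (11). With $\beta=1$, the number $Z$ is bounded on $X$, and the same grids give the uniform bound through (8) and (9).

In (b), the first claim follows from (8), (9) and Lemma 3. The second is Lemma 6 with $\varphi=1$. ∎

Without constraints there are no corners. Part (b) then contains Theorems 9 and 10 of Pannocchia et al. (2009) and supplies their leading coefficient.

*Corollary 8.* (Unconstrained case). Without constraints, the optimal cost matrix of either hold with step $\Delta$ is

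$$\Pi(\Delta)=\bar P+\frac{\Delta^4}{720}W+o(\Delta^4),\qquad\text{where }\ \bar A'W+W\bar A+(\bar K\bar A^2)'(\bar K\bar A^2)=0.$$

*Proof.* Here $\int_0^\infty|\ddot u^*|^2=x_0'Wx_0$ and $E_{\mathcal G}(x_0)=\frac12x_0'(\Pi(\Delta)-\bar P)x_0$ for every $x_0$. ∎

## 4. GRID SELECTION FOR THE CONTINUOUS TIME CLQR

### 4.1 Setting and definitions

The grids of Theorem 7(a) depend on the unknown optimal input. We now consider two ways of supplying them: storing a library, and computing a grid online. **In this section $D_2$ is absent and $T\in[T_X,\infty)$ is fixed.**

By (6) and Lemma 3, all corners lie in $(0,T)$, and their number has a bound $S$ on $X$. Let $\tau(x_0)\in\mathbb R^S$ list them in increasing order, padded with zeros.

We call a set or map *definable* if it is globally subanalytic. The following facts are standard (van den Dries and Miller, 1996; for the last, Yomdin and Comte, 2004).

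- The class contains semialgebraic sets and analytic functions restricted to compact boxes. It is closed under first-order definitions.
- Given finitely many definable sets and maps, their domain splits into finitely many $C^1$ cells, compatible with the sets, on which the maps are $C^1$.
- The image of such a cell has dimension equal to the maximal rank of the map. Definable sets of dimension zero are finite.
- A bounded definable set of dimension $\kappa$ can be covered by $C\delta^{-\kappa}$ axis-parallel cubes of side $\delta$, for every $0<\delta\le1$.

*Lemma 9.* (Corner dimension). Suppose that $X$ is semialgebraic and has an interior point outside $\mathcal X$. Then $\tau$ is definable, and $\kappa=\dim\tau(X)$ satisfies $1\le\kappa\le n$. Moreover, the limit (11) is positive for some $x_0\in X$.

*Proof.* On $[0,T]$, the function $z$ is the only solution of $\dot z=F(z)$ with

$$x(0)=x_0,\qquad |x(T)|\le\alpha,\qquad p(T)=\bar Px(T).$$

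Indeed, any such solution continues under the feedback $\bar K$ to a decaying one. Identity (4) then gives (2) for it, so it is optimal.

By Shen's theorem, $z$ consists of boundedly many pieces that solve affine equations. Quantify over their end times and end values, and require $F$ to agree with the chosen affine field along each piece. This is a first-order description of $(x_0,t)\mapsto z(t)$ in terms of matrix exponentials on $[0,T]$. Hence the switching times, the jumps of $\dot u^*$ and $\tau$ are definable, and $\kappa\le n$.

Let $x_0\in X\setminus\mathcal X$. Relation (6) propagates backwards as long as $D_1w<d_1$. Since $x_0\notin\mathcal X$, there is a last time $t_*\in(0,T_0)$ at which this strict inequality fails, and (6) holds on $[t_*,\infty)$. For one of the constraints $a'u\le b$ defining $U$, the point $\xi=x^*(t_*)$ lies in the hyperplane $\Gamma=\{\xi:a'\bar K\xi=b\}$.

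We have $x_0=\Psi(t_*,\xi)$, where $\Psi(t,\xi)$ is the state obtained by running (1) backwards for time $t$ from $(\xi,\bar P\xi)$. The map $\Psi$ is locally Lipschitz.

The function $a'u^*$ has a maximum at $t_*$. So either $t_*$ is a corner, or $a'\bar K\bar A\xi=0$. Since $\bar A$ is invertible and $b>0$, the second case confines $\xi$ to an affine set of dimension at most $n-2$. It therefore concerns a null set of initial states.

For each fixed $t$, the set $\Psi(t,\Gamma)$ is also null. But $X\setminus\mathcal X$ has positive measure. The corners must therefore take infinitely many values, and $\kappa\ge1$.

Finally, $u^*$ is analytic, nonzero and decaying on $[t_*,\infty)$. It cannot be affine on $[t_*,T]$, so (11) is positive. ∎

### 4.2 Offline grids

The best worst-case error of a library of $M$ grids is

$$E_{N,M}=\inf_{\mathcal G_1,\dots,\mathcal G_M}\ \sup_{x_0\in X}\ \min_{l}E_{\mathcal G_l}(x_0),$$

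where each $\mathcal G_l$ divides $[0,T]$ into at most $N$ intervals. This quantity is modeled on the nonlinear widths of Temlyakov (1998). The last step of the lower bound below is a familiar orthogonality argument, used for transport problems by Ohlberger and Rave (2016).

*Theorem 10.* (Storage versus accuracy). Let Assumption 1 hold with $D_2$ absent. Let $X$ be compact and semialgebraic, with $V^*$ finite on $X$ and with an interior point outside $\mathcal X$. Fix $T\in[T_X,\infty)$.

(a) For either hold there is $N_0$ such that, for all $N\ge N_0$ and $M\ge1$,

$$c\big(N^{-4}+N^{-3}M^{-3/\kappa}\big)\le E_{N,M}\le C\big(N^{-4}+N^{-3}M^{-3/\kappa}\big).\tag{12}$$

(b) Let $W_1,\dots,W_M$ be any linear subspaces of $L^2(0,T;\mathbb R^m)$ of dimension at most $N$. There is $x_0\in X$ such that every feasible input whose restriction to $[0,T]$ lies in some $W_l$ satisfies

$$V(x_0,u)-V^*(x_0)\ge cN^{-3}M^{-3/\kappa}.$$

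*Proof.* We first prove (b), in three steps.

*Step 1: independently moving corners.* Split $X$ into cells with the following properties. On each cell, the switching times in $(0,T)$ are constant in number and are $C^1$ functions of $x_0$. The jump of $\dot u^*$ at each of them is continuous, and vanishes everywhere or nowhere on the cell.

On some cell, $\tau$ has rank $\kappa$ at some point. By the submersion theorem there are a cube $\Omega=\prod_{j=1}^\kappa[\bar\theta_j,\bar\theta_j+a]$ and a continuous map $\theta\mapsto x_0(\theta)$ from $\Omega$ into this cell, such that $\theta_1,\dots,\theta_\kappa$ are distinct corners for $x_0(\theta)$.

After reducing $a$, the following holds for all $\theta\in\Omega$ and all $j$:

- $\theta_j$ is the only switching time in $[\bar\theta_j-a,\bar\theta_j+2a]\subset(0,T)$;
- the jump of $b_j'\dot u^*$ at $\theta_j$ is at least $c$, for a fixed unit vector $b_j$.

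*Step 2: one subspace serves many corner positions.* Put $L=\lceil L_0NM^{1/\kappa}\rceil$ and $\eta=a/L$, where the constant $L_0\ge2$ is fixed below. Consider the $L^\kappa$ points of $\bar\theta+\eta\{0,\dots,L-1\}^\kappa$. Assign each to a subspace nearest to its optimal input.

Some $W_l$ receives at least $L^\kappa/M$ points. These lie in the product of their coordinate projections, so some coordinate $j$ takes at least $LM^{-1/\kappa}\ge2N$ values on them. Select $2N$ points with distinct $j$th coordinates $s_1,\dots,s_{2N}$, and call their optimal inputs $u^1,\dots,u^{2N}$.

*Step 3: test functions that detect one corner.* Let $\nu=\deg\Lambda$. Fix $\phi\in C_c^\infty(-\frac12,\frac12)$ with $\phi^{(\nu-2)}(0)=(-1)^\nu$, and define

$$\psi_i(t)=b_j\,\eta^{\nu-1/2}\,\Lambda(-d/dt)\Big[\phi\Big(\frac{t-s_i}\eta\Big)\Big].$$

These functions have disjoint supports, and $\|\psi_i\|\le C$. If $k\ne i$, the support of $\phi((t-s_i)/\eta)$ lies in one arc of $u^k$. Integration by parts and Lemma 3 then give $\langle\psi_i,u^k\rangle=0$.

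Near $s_i$ we have

$$b_j'u^i(s_i+t)=(\text{affine function of }t)+J_i\max\{t,0\}+O(t^2),\qquad c\le J_i\le C.$$

The affine part contributes nothing to $\langle\psi_i,u^i\rangle$, because $s^2$ divides $\Lambda(s)$. Since $\int_0^\infty s\,\phi^{(\nu)}(s)\,ds=\phi^{(\nu-2)}(0)$, we obtain

$$\langle\psi_i,u^i\rangle=J_i\eta^{3/2}+O(\eta^{5/2})\ge c\eta^{3/2},$$

provided $L_0$ is large enough.

Project orthogonally onto the span of the orthonormal functions $\hat\psi_i=\psi_i/\|\psi_i\|$. Each $u^i$ becomes a multiple of $\hat\psi_i$ with coefficient at least $c\eta^{3/2}$. The space $W_l$ becomes a space $W'$ of dimension at most $N$, so

$$\sum_{i=1}^{2N}\operatorname{dist}(\hat\psi_i,W')^2=2N-\dim W'\ge N.$$

Thus some $u^i$ has distance at least $c\eta^{3/2}$ from $W_l$, and hence from all $M$ subspaces. Identity (2) proves (b).

For the lower bound in (a), PWLH inputs on one grid lie in a space of dimension at most $2mN$, so (b) supplies the second term. The first term follows from $E_{N,M}\ge E_N(x_0)$, Theorem 7 and Lemma 9.

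For the upper bound, cover $\tau(X)$ by at most $M$ cubes of side $\delta=CM^{-1/\kappa}$. Each cube is a product of $S$ time windows of length $\delta$. To build its grid, start from a uniform grid with $\lfloor N/2\rfloor$ intervals. Add $\lfloor N/(2S)\rfloor$ evenly spaced points in each window, including its ends, and discard points outside $[0,T]$.

This grid has at most $N$ intervals, and $h\le C/N$. If $\tau(x_0)$ belongs to the cube, at most $S$ intervals have an interior corner, and each has length at most $C\delta/N$. By (8) and (9),

$$E_{\mathcal G}(x_0)\le CN^{-4}+C(\delta/N)^3.\qquad∎$$

A library can therefore achieve order four uniformly on $X$ if and only if its size is at least of order $N^{\kappa/3}$.

The theorem also determines the rate of the scheme of Pannocchia et al. (2009), which repeatedly halves a fixed grid. Under the hypotheses above, with horizon $T$, its worst-case error has **exactly order three**. The upper bound follows from (8) and (9), and the lower bound is (b) with $M=1$. By (b), no fixed basis of higher degree splines or other functions can improve this order.

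### 4.3 Online grids

A small pilot QP can replace the library. In the following algorithm, $\sigma_k$ detects possible corners and $\rho_k$ estimates the optimal density of grid points.

*Algorithm 1.* Data: $x_0$, a parameter $\beta>0$, and a budget $N$ with $N>2N_1$, where $N_1=\lceil N^{5/6}\rceil$.

(1) Solve the QP on the uniform grid with step $\Delta=T/N_1$. Let $\tilde x$ be its state, and define $\tilde p$ by $\dot{\tilde p}=-Q\tilde x-A'\tilde p$ and $\tilde p(T)=\bar P\tilde x(T)$. Put $\tilde z_k=(\tilde x(t_k),\tilde p(t_k))$ and $\tilde w_k=-B'\tilde p(t_k)$.

(2) For $0\le k<N_1$, put $a_{ik}=|\nabla g_i'G\tilde z_k|$. Mark the pair $(i,k)$ if $|g_i(\tilde w_k)|\le\Delta(1+a_{ik})$. Let $J_k$ be the Jacobian of $\pi$ on any chamber containing $\tilde w_k$, and set

$$\sigma_k=\Delta+\sum_{i:\,(i,k)\text{ marked}}a_{ik},\qquad\rho_k=\beta+|J_kGF(\tilde z_k)|^{2/5}.$$

(3) Divide the $k$th interval into $m_k$ equal parts, where

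$$m_k=\left\lceil N_1\frac{\sigma_k}{\sum_l\sigma_l}+(N-2N_1)\frac{\rho_k}{\sum_l\rho_l}\right\rceil.$$

Solve the QP on the resulting grid $\mathcal G$.

The final grid has at most $N$ intervals. Their lengths belong to $\{\Delta/j:1\le j\le N\}$, so all exact stage matrices can be tabulated offline. The values $\tilde p(t_k)$ obey a linear recursion with fixed matrices. No differential equation is solved online.

*Theorem 11.* (Two QPs approach the best grid). Let Assumption 1 hold with $D_2$ absent, let $X$ be a compact set on which $V^*$ is finite, and fix $T\in[T_X,\infty)$. For either hold and all large $N$, Algorithm 1 returns, for every $x_0\in X$, a feasible input with cost error $E_{\mathcal G}(x_0)\le CN^{-4}$. Moreover,

$$\limsup_{N\to\infty}N^4E_{\mathcal G}(x_0)\le\frac1{1440}\left(\beta T+\int_0^T|\ddot u^*|^{2/5}dt\right)^5.\tag{13}$$

*Proof.* Here $I_k$ and $\omega_k$ refer to the pilot grid. By (8) and (9), the pilot cost error is $O(\Delta^3)$. By (2), its input error is $O(\Delta^{3/2})$ in $L^2$. The linear state and costate equations on $[0,T]$, together with (6), give

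$$\max_k|\tilde z_k-z(t_k)|\le C\Delta^{3/2}.\tag{14}$$

*The indicator bounds the oscillation.* If $f_i$ vanishes somewhere in $I_k$, then $|f_i(t_k)|\le\Delta|\dot f_i(t_k)|+C\Delta^2$. By (5) and (14), the pair $(i,k)$ is marked for large $N$, and so $|\dot f_i|\le C\sigma_k$ on $I_k$.

Take nonswitching times $s,t\in I_k$. Let $J_s,J_t$ be the Jacobians of $\pi$ on chambers containing $w(s),w(t)$. A generic segment between the interiors of these chambers crosses their separating hyperplanes one at a time. For each such hyperplane, $f_i$ vanishes somewhere in $I_k$. By continuity of $\pi$, the Jacobian changes across it by a matrix $b\nabla g_i'$ with $|b|\le C$. Hence

$$|\dot u^*(t)-\dot u^*(s)|\le|(J_t-J_s)\dot w(t)|+C\Delta\le C\sigma_k.$$

Therefore $\omega_k\le C\sigma_k$.

*The indicators have a bounded sum.* If $(i,k)$ is marked, then $|f_i|\le C\Delta$ and $a_{ik}\le|\dot f_i|+C\Delta$ throughout $I_k$. Thus

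$$\sum_k\sigma_k\le C+\frac1\Delta\sum_i\int_{\{t\le T:\,|f_i|\le C\Delta\}}|\dot f_i|\,dt\le C.$$

The last inequality holds because $f_i$ has boundedly many monotone pieces, each contributing at most $2C\Delta$ to the integral.

*Uniform rate.* Since $\beta\le\rho_k\le C$, all final intervals have length at most $C/N$. At most $S$ of them have an interior corner. Since $m_k\ge cN_1\sigma_k$ and $m_k\ge1$, each of these contributes to (9) at most

$$C(\Delta/m_k)^3\sigma_k^2\le C\Delta^3N_1^{-2}\le CN^{-25/6}.\tag{15}$$

The other intervals contribute $O(N^{-4})$ in total. This proves the uniform bound. Feasibility of both QP solutions follows from the remark after (6).

*The constant.* Put $\rho=\beta+|\ddot u^*|^{2/5}$ and $Z=\int_0^T\rho$. Fix $t$ in an arc, and let $k$ be the index with $t\in I_k$. By (14), $\tilde z_k\to z(t)$. There are finitely many chambers, all closed, so eventually each chamber containing $\tilde w_k$ also contains $w(t)$. It then contains $w$ along the whole arc, and $\ddot u^*(t)=J_kGF(z(t))$.

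Consequently $\rho_k\to\rho(t)$, and $\Delta\sum_l\rho_l\to Z$ by bounded convergence.

The first term in $m_k$ and the rounding error have average at most $2$ over $k$, which is $o(N/N_1)$. Hence $N_1m_k/N\to T\rho/Z$ in measure, that is, $N\Delta/m_k\to Z/\rho$. By (15), Lemma 6 applies with $\varepsilon=1/N$ and $\varphi=Z/\rho$. Finally, $\int_0^T\varphi^4|\ddot u^*|^2\le Z^5$, which proves (13). ∎

## 5. CASE STUDY

Every exponent allowed by Theorem 10 occurs. Take $A=0$, $B=Q=R=I_n$ and $X=[2,3]^n$. Impose $|u_i|\le1$ on the first $j$ inputs, where $1\le j\le n$. The problem decouples, and (1) is solved by

$$u_i^*(t)=-\min\{1,e^{-(t-\tau_i)}\},\qquad\tau_i=x_{0,i}-1,\qquad i\le j.$$

The other inputs are $u_i^*(t)=-x_{0,i}e^{-t}$. The $j$ corners move independently, so $\kappa=j$.

With three saturating inputs, for example, order four requires and is achieved by a number of stored grids proportional to $N$. For $n=j=1$ and $T=\infty$, formula (11) gives

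$$E_N(x_0)\sim\frac{(5/2)^5}{1440}\,N^{-4}\approx0.068\,N^{-4}.$$

## 6. CONCLUSIONS

Under Assumption 1, both piecewise linear holds keep their fourth order in the presence of polyhedral input constraints, provided the grid depends on the initial state. Their optimal constants coincide, so FFOH matches PWLH asymptotically with about half as many variables.

When the origin is interior to the input set, and under the hypotheses of Theorem 10, one stored grid gives order three, and order four needs about $N^{\kappa/3}$ stored grids. A pilot QP with about $N^{5/6}$ intervals avoids this storage and comes arbitrarily close to the optimal constant.

The results are asymptotic, and the constants $c,C$ and the thresholds on $N$ are not explicit. We have not extended Section 4 to constraints that are active at the origin, and we have not treated state constraints.
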